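# The Limits of Successive Relaxation in Two-Player Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the computation of the min-max value of a discounted zero-sum Markov game by successive relaxation. Diddigi, Kamanchi and Bhatnagar showed that a fixed parameter $w^*$ shortens the effective horizon from $1/(1-\alpha)$ to $\kappa=1/(w^*(1-\alpha))$. We ask how much more can be gained if every iteration may use an arbitrary real parameter, chosen with full knowledge of the game. For every fixed $\delta\in(0,1)$ and large $\kappa$, we construct a game with $O(\delta^{-1}\log^2\kappa)$ states on which no sequence of parameters is faster than $w^*$ by more than a factor $1+\delta$. Earlier lower bounds for accelerated value iteration need more states than iterations. Our construction also shows that every relaxation rule takes exponentially many iterations in the worst case. We then prove matching upper bounds for generic games. With $M$ states and $\log\kappa\le M\le\kappa^{1/20}$, the best speed-up that can be guaranteed is $\exp(\Theta(\log^2\kappa/M))$. Finally, we extend the lower bound to generalized minimax Q-learning.

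## I. Introduction

The min-max value of a two-player zero-sum Markov game with discount factor $\alpha$ is the fixed point of Shapley's operator $T$ [2]. Minimax Q-learning [3] estimates it from samples. Building on work for Markov Decision Processes [4], [5], Diddigi, Kamanchi and Bhatnagar [1] replace $T$ by $T_w=wT+(1-w)I$. They show that $T_w$ has contraction factor $1-w(1-\alpha)$ for all positive $w$ up to a threshold $w^*$, which is set by the smallest self-loop probability. Their model-free algorithm uses a sequence $w_n$ that converges to $w^*$.

Once the parameter varies with $n$, the individual steps need not be contractions. Occasional steps far longer than $w^*$ might then give a much faster method. In this work, we determine how much such steps can achieve, as a function of the size of the game.

We first discuss earlier work. Adaptive relaxation rules for value iteration are studied in [6]. Varying steps accelerate Richardson's iteration [10], [11], gradient descent [12] and the extragradient method [13]. The recent lower bounds for gradient descent [14], [15] concern schedules that are fixed before the instance is chosen. Plain value iteration is not strongly polynomial [9].

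The closest results are the lower bounds of Goyal and Grand-Clément [7] and of Lee and Ryu [8]. They cover all methods satisfying a span condition, which is a wider class than ours. However, they hold only while the number of iterations is smaller than the number of states. They therefore leave open whether a good relaxation rule gives a polynomial-time algorithm, and they do not bound the asymptotic rate on any fixed game.

Write $\kappa=1/(w^*(1-\alpha))$ and $L=\log\kappa$. With the parameter $w^*$, the error falls by a factor $e$ every $\kappa$ iterations. Our contributions are the following.

- We construct a single game with $O(L^2)$ states on which every real sequence $(w_n)$ needs $\Omega(\kappa\log(1/\varepsilon))$ iterations to reach relative error $\varepsilon$, for all $\varepsilon\le1/4$.
- We obtain games with $M$ states and $O(M)$-bit entries on which every sequence needs $2^{\Omega(M)}$ iterations.
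- For generic games with $M$ states, we show that the best sequence needs, in the worst case,
$$(1+L/M)^{\Theta(M)}\ \text{ if } 24\le M\le L,\qquad \kappa\,e^{-\Theta(L^2/M)}\ \text{ if } L\le M\le\kappa^{1/20}$$
iterations per factor $e$. Thus $w^*$ becomes optimal up to a constant exactly when $M$ reaches order $\log^2\kappa$.
- We extend the lower bound to generalized minimax Q-learning.

Several of our tools are known. Describing a schedule by the logarithmic potential of its step distribution is standard; see [11], [12], and [13] for power-law distributions. Our eigenvalue estimate starts from the polygon argument of Dmitriev and Dynkin [16], and uses the trace of the resolvent as an effective number of states, as in [17]. Section V uses a jointly controlled lottery [18].

## II. Background and Preliminaries

A game is a tuple $\mathcal G=(S,U,V,p,r,\alpha)$ with finite state set $S$ and finite action sets $U,V$. For a matrix $A$, let $\operatorname{val}[A]=\min_y\max_x x^TAy$, where $x,y$ are probability vectors. Then
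$$(TJ)(i)=\operatorname{val}\Big[r(i,u,v)+\alpha\sum_j p(j|i,u,v)J(j)\Big]_{u,v}.$$
Let $J^*$ be the fixed point of $T$, and let $Q^*(i)$ be the matrix in brackets at $J=J^*$. The norm $\|\cdot\|$ is the max-norm. Define
$$p_0=\min_{i,u,v}p(i|i,u,v),\qquad w^*=\frac1{1-\alpha p_0},\qquad \beta=1-w^*(1-\alpha)=1-\frac1\kappa,\qquad \eta=\frac1{\kappa-1}.$$
By [1], $T_{w^*}$ is a max-norm contraction with factor $\beta$.

If $P$ is a stochastic matrix with diagonal entries at least $p_0<1$, then
$$w^*(I-\alpha P)=I-\beta\bar P,\qquad\text{where }\bar P=\frac{P-p_0I}{1-p_0}\text{ is stochastic.}\tag{1}$$

We study the iteration
$$J_0=0,\qquad J_{n+1}=T_{w_n}J_n,\qquad w_n\in\mathbb R.\tag{2}$$
Every adaptive or randomized rule produces such a sequence. The least number of iterations per factor $e$ is $N(\mathcal G)$, where
$$\frac1{N(\mathcal G)}=\sup_{(w_n)}\ \liminf_{n\to\infty}\Big(-\frac1n\log\|J_n-J^*\|\Big).$$
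The choice $w_n=w^*$ gives $N(\mathcal G)\le\kappa$ for every game.

We call a game *regular* if each $Q^*(i)$ has a unique pair of optimal strategies. Matrices with this property form an open dense set [19]. The map $r\mapsto Q^*$ is a homeomorphism, with inverse $Q\mapsto Q-\alpha\sum_jp(j|\cdot)\operatorname{val}[Q(j)]$. Hence, for any transition law, the game is regular for an open dense set of payoffs.

For given $\alpha$ and $p_0$, let $N_M$ be the supremum of $N(\mathcal G)$ over regular games with at most $M$ states. Throughout, $\kappa$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

## III. The Proposed Games

Fix an even integer $m\ge6$ and speeds $\rho_0,\dots,\rho_d\in(0,1]$. Each agent has one action, so the game is regular. There are $2m(d+1)$ states
$$(k,l,s)\in\{0,\dots,d\}\times\mathbb Z_m\times\{0,1\}.$$
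From $(k,l,s)$ the game moves as follows:

- it stays at $(k,l,s)$ with probability $p_0$;
- it goes to $(k,l+1,s)$ with probability $(1-p_0)\rho_k$;
- it goes to $(k,l,1-s)$ with probability $(1-p_0)(1-\rho_k)$.

Let $P$ be this transition matrix. Put $J^*(k,l,s)=1$ for $0\le l<m/2$ and $J^*(k,l,s)=-1$ otherwise, and let $r=(I-\alpha P)J^*$. Then $J^*$ is the value, $\|r\|\le2$ and $\|J_0-J^*\|=1$.

**Remark 1.** The error rotates around cycle $k$ at speed $\rho_k$, so no real parameter can cancel it. A long step reduces the error on a slow cycle but amplifies it on the faster ones. We will choose the speeds so that repairing this damage costs almost all that the step saves.

**Remark 2.** The coordinate $s$ makes every self-loop probability equal to $p_0$. Computing the threshold $w^*$ separately at each state would therefore give nothing more.

## IV. Convergence Analysis

### A. Lower bounds for every sequence of parameters

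Let $\omega=e^{2\pi\mathrm i/m}$ and $b=|1-\omega|$, so that $4/m\le b\le\min(1,2\pi/m)$. Put
$$\sigma_k=b\rho_k,\qquad\varphi(z)=\tfrac12\log(1-bz+z^2).$$
We first reduce the problem to an inequality in one variable.

**Lemma 1.** *Suppose that a probability vector $(\mu_0,\dots,\mu_d)$ and a number $R>0$ satisfy*
$$F(x):=\sum_k\mu_k\varphi(x\sigma_k)-\log(1+\eta x)\ge-R\qquad\text{for all }x\ge0.\tag{3}$$
*Then, for every real sequence $(w_n)$ and every $n\ge0$,*
$$\|J_n-J^*\|\ge\tfrac12e^{-Rn}.\tag{4}$$

*Proof.* Put $h_n=w_n/w^*$ and $e_n=J^*-J_n$. By (1), $e_{n+1}=(I-h_n(I-\beta\bar P))e_n$, and $e_n$ does not depend on $s$. The coefficients $\hat e_n(k)=\frac1m\sum_le_n(k,l,0)\omega^{-l}$ satisfy
$$\hat e_{n+1}(k)=(1-h_n\lambda_k)\hat e_n(k),\qquad\lambda_k=\kappa^{-1}+\beta\rho_k(1-\omega),\qquad|\hat e_0(k)|=\frac4{mb}\ge\frac12.$$
Since $\log\|e_n\|\ge\sum_k\mu_k\log|\hat e_n(k)|$, it suffices to show that $\sum_k\mu_k\log|1-h\lambda_k|\ge-R$ for all real $h$.

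Each $|1-h\lambda_k|^2$ is a positive quadratic in $h$, minimized at $\operatorname{Re}(1/\lambda_k)\in(0,\kappa]$. By monotonicity and continuity, we need only consider $0\le h<\kappa$. For such $h$, put $x=\beta h/(1-h/\kappa)\ge0$. Then
$$1-h\lambda_k=\frac{1-x\rho_k(1-\omega)}{1+\eta x}.$$
As $2\operatorname{Re}(1-\omega)=b^2$, the sum in question equals $F(x)$. ∎

**Lemma 2.** *The function $\varphi$ has the following properties.*

1. *$\varphi(z)\ge-b\min(z,1)$ for $z\ge0$, and $\varphi(z)\ge0$ for $z\ge b$.*
2. *$\varphi(z)\ge b(z-b)/2$ for $0\le z\le1$.*
3. *If $b\le1/2$ and $z\ge1$, then $\varphi(z)\ge\log(1+z/5)$. In particular, $\varphi(z)\ge z/10$ on $[1,2]$.*

*Proof.* Let $y=bz/(1+z^2)\le1/2$. Then $\varphi(z)\ge\frac12\log(1-y)\ge-y$, which gives the first bound in part 1. The second is immediate.

The sign of $\varphi''$ is that of $2-b^2+2bz-2z^2$, which is positive on $[0,1]$. Part 2 is therefore the tangent inequality at $z=b$.

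Part 3 follows from $1-z/2+z^2\ge(1+z/5)^2$ for $z\ge1$. ∎

**Theorem 1.** *There is a game of Section III with at most $M$ states for which (4) holds with*

*(a) $R\le(1+L/M)^{-cM}$, if $24\le M\le L$;*

*(b) $R\le\kappa^{-1}e^{CL^2/M}$, if $10^5L\le M\le\kappa^{1/20}$.*

*Proof of (a).* We use short cycles with widely separated speeds. Take $m=6$, so that $b=1$, and
$$d+1=\Big\lfloor\frac{\min(M,L/5)}{12}\Big\rfloor,\qquad K=(\kappa-1)^{1/(d+1)},\qquad\rho_k=K^{k-d},\qquad g=\frac{\log K}{12}.$$
There are at most $M$ states, and $d\ge\max(1,M/240)$. Also $\eta=\sigma_0/K$ and $\max(4,L/(2M))\le g\le\sqrt K/2$. Let $\mu_k=g^{-k}/W$, where $W\in[1,2]$ is the normalizing constant.

Fix $x\ge0$ and put $z_j=x\sigma_j$. Let $k$ be the number of indices $j$ with $z_j<\sqrt K$. If $k=0$, then for all $j$,
$$\varphi(z_j)\ge\log(z_j-1)\ge\log(1+z_j/K)\ge\log(1+\eta x),$$
so $F(x)\ge0$.

Let $k\ge1$. Then $\min(z_{k-1-i},1)\le K^{-i/2}$ for $0\le i<k$, and $\eta x\le K^{-k/2}\le g^{-k}$. Part 1 of Lemma 2 gives
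$$\sum_{j<k}g^{-j}\varphi(z_j)-W\log(1+\eta x)\ge-2g^{1-k}-2g^{-k}\ge-3g^{1-k}.$$
For $j\ge k$ we have $\varphi(z_j)\ge\frac12\log z_j\ge3g$. If $k\le d$, the term $j=k$ cancels the loss, and $F(x)\ge0$. If $k=d+1$, then $F(x)\ge-3g^{-d}$.

Hence (3) holds with $R=3g^{-d}$. Since $g^{4/5}\ge3$ and $g^2\ge1+L/M$, we obtain $R\le(1+L/M)^{-d/10}$. ∎

*Proof of (b).* We use long cycles, one at every dyadic speed. Take $m=2\lfloor M/(6L)\rfloor$, so that
$$\kappa^{-1/20}\le b\le12\pi L/M\le1/2000.$$
Let $d$ be the largest integer with $2^{-d}b\ge160\eta$, and let $\rho_k=2^{k-d}$. Then $1\le d+1\le3L/2$, so there are at most $M$ states. Also $160\eta\le\sigma_0<320\eta$ and $\sigma_d=b$.

Put $\theta=1+20b$. For $t\in[1/8,1]$, define
$$\mu_k'=t(\theta/2)^k,\qquad a_k=\mu'_k\sigma_k=t\sigma_0\theta^k,\qquad R=\eta+b\sum_{k=0}^da_k.$$
We have $a_k\ge20\eta$. By Bernoulli's inequality,
$$R\le\eta\big(1+16(\theta^{d+1}-1)\big)\le\eta\,\theta^{16(d+1)}\le\eta\,e^{480bL}.\tag{5}$$

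Let $\mu_k=\mu_k'$ for $k<d$, and let $\mu_d=\mu'_d+2R/b^2$. By (5), $2R/b^2\le2\eta\kappa^{1/4+1/10}\le1/2$. Thus $\sum_k\mu_k\le1$ at $t=1/8$, while $\sum_k\mu_k\ge1$ at $t=1$. Fix $t$ so that the sum equals $1$. We verify (3) in three cases.

*Case I ($x\le1/b$).* Apply part 1 of Lemma 2 to the weights $\mu_k'$, and part 2 to the extra weight on cycle $d$. This gives
$$F(x)\ge-Rx+\frac{2R}{b^2}\cdot\frac{b(xb-b)}2=-R.$$

*Case II ($1/b<x\le1/\sigma_0$).* Some $k$ satisfies $1\le x\sigma_k<2$. The terms with larger index and the extra term are nonnegative. Since $b\sum_{j<k}a_j\le ba_k/(\theta-1)=a_k/20$,
$$F(x)\ge x\Big(\frac{a_k}{10}-b\sum_{j<k}a_j-\eta\Big)\ge x\Big(\frac{a_k}{20}-\eta\Big)\ge0.$$

*Case III ($x>1/\sigma_0$).* For all $k$ we have $\varphi(x\sigma_k)\ge\log(1+x\sigma_0/5)\ge\log(1+\eta x)$. Hence $F(x)\ge0$.

Finally, (5), together with $b\le12\pi L/M$ and $\eta\le\kappa^{-1}e^{2/\kappa}$, gives the stated bound on $R$. ∎

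### B. Oscillations at different time scales

The games above spend a separate cycle on each time scale. We now show that no Markov chain can do substantially better by sharing states between scales. For $\operatorname{Re}\lambda>0$, define
$$q(\lambda)=\frac{|\lambda|}{\operatorname{Re}\lambda},\qquad\tau(\lambda)=\operatorname{Re}\frac1\lambda=\frac1{q(\lambda)|\lambda|}.$$
A large $q(\lambda)$ indicates a weakly damped oscillation, and $\tau(\lambda)$ is the real step that damps it most. A *dyadic interval* is an interval $[2^k,2^{k+1})$ with $k\in\mathbb Z$.

**Lemma 3.** *Let $P$ be an $M\times M$ stochastic matrix, and let $\lambda_1,\dots,\lambda_d$ be nonzero eigenvalues of $A=I-P$. Suppose that the numbers $\tau(\lambda_j)$ lie in distinct dyadic intervals, or that the numbers $|\lambda_j|$ do. Then $\sum_jq(\lambda_j)\le CM$.*

*Proof.* Let $(X_s)_{s\ge0}$ be the continuous-time chain with generator $-A$. Define
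$$G_t=(I+tA)^{-1}=\int_0^\infty e^{-v}e^{-tvA}\,dv,\qquad D_t=-tG_t'=G_t-G_t^2=\int_0^\infty(1-v)e^{-v}e^{-tvA}\,dv.$$
We show that $\operatorname{tr}D_t$ has total mass at most $M$ on a logarithmic time axis, and that each weakly damped eigenvalue uses mass $cq(\lambda)$ near $t\asymp\tau(\lambda)$.

*Step 1: the total mass.* The row $G_t(i,\cdot)$ is the law of the chain at an independent exponential time of mean $t$. By the strong Markov property, $G_t(i,j)=F_t(i,j)G_t(j,j)$, where $F_t(i,j)$ is the probability of hitting $j$ from $i$ before that time. Since $F_t\le1$,
$$D_t(j,j)=\sum_iG_t(j,i)\big(G_t(j,j)-G_t(i,j)\big)\ge0.$$
Since $F_t(i,j)$ is nondecreasing in $t$, differentiation gives
$$D_t(i,j)\le F_t(i,j)D_t(j,j)\le D_t(j,j).\tag{6}$$
Moreover,
$$\int_0^\infty\operatorname{tr}D_t\,\frac{dt}t\le\operatorname{tr}G_0=M.\tag{7}$$

*Step 2: an eigenvector rotates at nearly constant speed.* Let $Af=\lambda f$, where $\lambda=a-\mathrm iy$ with $a,y>0$, and $\max_j|f(j)|=1$. Put $\delta=a/y$ and
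$$\Psi(\phi)=\max_j\operatorname{Re}\big(e^{-\mathrm i\phi}f(j)\big).$$
Let $j_\phi$ be the first maximizer. The identity $\mathbb E_jf(X_s)=e^{-as+\mathrm iys}f(j)$ gives
$$\Psi(\phi+\vartheta)\ge e^{-\delta\vartheta}\Psi(\phi)\qquad(\vartheta\ge0).\tag{8}$$
As $\max\Psi=1$, it follows that $e^{-2\pi\delta}\le\Psi\le1$.

Take $\phi$ uniform on $[0,2\pi)$ and start the chain at $j_\phi$. Put
$$\psi=\phi+ys,\qquad Z=e^{-\mathrm i\psi}f(X_s),\qquad\Delta=\Psi(\psi)-\operatorname{Re}Z\ge0.$$
Except at finitely many angles, $\Psi'(\phi)=\operatorname{Im}(e^{-\mathrm i\phi}f(j_\phi))$. Since $\Psi$ is Lipschitz and periodic,
$$\mathbb E\Delta=(1-e^{-as})\,\mathbb E\Psi(\phi)\le as,\qquad\mathbb E\operatorname{Im}Z=e^{-as}\,\mathbb E\Psi'(\phi)=0.$$

Let $\delta\le\vartheta\le1$. By (8), $\operatorname{Re}(e^{\mathrm i\vartheta}Z)\le\Psi(\psi-\vartheta)\le e^{\delta\vartheta}\Psi(\psi)$. Hence
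$$-\sin\vartheta\,\operatorname{Im}Z\le(e^{\delta\vartheta}-\cos\vartheta)\Psi(\psi)+\Delta\cos\vartheta\le2\delta\vartheta+\vartheta^2/2+\Delta.$$
We have $\sin\vartheta\ge\vartheta/2$. Also $\mathbb E|\operatorname{Im}Z|$ is twice the mean of the negative part of $\operatorname{Im}Z$. Therefore
$$\mathbb E|\operatorname{Im}Z|\le8\delta+2\vartheta+4as/\vartheta,\qquad\mathbb E|1-\operatorname{Re}Z|\le2\pi\delta+as.$$

Now fix $t$ such that $\ell:=yt\in[\delta,1)$. Taking $\vartheta=\sqrt{\delta\ell}$ and $s=tv$, we obtain
$$\mathbb E\big|f(X_{tv})-e^{\mathrm i(\phi+\ell v)}\big|\le(17+5v)\sqrt{\delta\ell}.\tag{9}$$

*Step 3: a lower bound on the trace.* Define $\chi_\phi(j)=(1-|f(j)-e^{\mathrm i\phi}|/\ell)^+$. For fixed $j$, this vanishes for $\phi$ outside an arc of length $2\arcsin\ell\le\pi\ell$. So $\mathbb E\chi_\phi(j)\le\ell/2$, and (6) gives
$$\frac\ell2\operatorname{tr}D_t\ge\mathbb E(D_t\chi_\phi)(j_\phi)=\int_0^\infty(1-v)e^{-v}\,\mathbb E\chi_\phi(X_{tv})\,dv.$$
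The function $\chi_\phi(j)$ is $1/\ell$-Lipschitz in $f(j)$, and $\int_0^\infty(1+v)(17+5v)e^{-v}dv=49$. By (9), the right side is at least
$$\int_0^\infty(1-v)e^{-v}\Big(1-\frac{|e^{\mathrm i\ell v}-1|}{\ell}\Big)^+dv-49\sqrt{\delta/\ell}.$$
As $\ell\to0$, dominated convergence shows that this integral tends to $\int_0^1(1-v)^2e^{-v}dv=1-2/e>1/4$. Put $K_1=400^2$. There is thus an absolute $\ell_0\in(0,1)$ such that
$$\operatorname{tr}D_t\ge\frac1{4\ell}\qquad\text{whenever }K_1\delta\le\ell\le\ell_0.\tag{10}$$

*Step 4: summation.* Suppose that $q=q(\lambda)\ge q_0:=8K_1/\ell_0$ and $\tau(\lambda)\in[2^k,2^{k+1})$. After conjugation, we may assume $\lambda=a-\mathrm iy$ with $y\ge|\lambda|/\sqrt2$.

For $t\in[4K_12^k,8K_12^k)$ we have $t\ge2K_1\tau(\lambda)\ge K_1a/y^2$ and $\ell\le8K_1/q\le\ell_0$. So (10) applies, and this range of $t$ contributes at least $q\log2/(32K_1)$ to (7). The ranges for distinct $k$ are disjoint. The eigenvalues with $q<q_0$ add at most $q_0M$ to the sum. This proves the lemma under the first hypothesis.

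Under the second hypothesis, group the eigenvalues by the dyadic interval of $\tau$. Since $q=1/(\tau|\lambda|)$, a geometric series bounds the sum of $q$ over a group by $8$ times its largest term. Now apply the first case to these largest terms. ∎

### C. Matching upper bounds

**Lemma 4.** *Let $\mathcal G$ be regular. Then $T$ is differentiable at $J^*$, and $w^*(I-T'(J^*))=I-\beta\bar P$ for a stochastic matrix $\bar P$. Let $\Lambda$ be the spectrum of $I-\beta\bar P$. If finitely many real steps $h_k$, weights $\nu_k>0$ and a number $\Gamma>0$ satisfy*
$$\sum_k\nu_k\log|1-h_k\lambda|\le-\Gamma\qquad\text{for all }\lambda\in\Lambda,\tag{11}$$
*then $N(\mathcal G)\le\Gamma^{-1}\sum_k\nu_k$.*

*Proof.* Let a matrix $A$ have a unique optimal pair $(x,y)$, and let $(x_E,y_E)$ be optimal for $A+E$. Then
$$x^TEy_E\le\operatorname{val}[A+E]-\operatorname{val}[A]\le x_E^TEy.$$
By compactness and uniqueness, $(x_E,y_E)\to(x,y)$ as $E\to0$. So $\operatorname{val}$ has derivative $E\mapsto x^TEy$ at $A$. It follows that $T'(J^*)=\alpha P$, where $P$ is the transition matrix under the optimal policies. Now (1) gives the first claim.

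Let $0<R<\Gamma/\sum_k\nu_k$. Approximate the weights by positive rationals, and use each parameter $w^*h_k$ a proportional number of times. This gives a block of, say, $n$ iterations whose derivative at $J^*$ has spectral radius less than $e^{-Rn}$. In a suitable norm, the block multiplies the distance to $J^*$ by at most $e^{-Rn}$ on some ball around $J^*$.

Use $w^*$ until the iterates enter this ball, and then repeat the block. Each $T_w$ is Lipschitz and fixes $J^*$, so the intermediate iterates converge at rate $R$ as well. ∎

Every $\lambda\in\Lambda$ satisfies $|1-\lambda|\le\beta$. Hence
$$\operatorname{Re}\lambda\ge1/\kappa,\qquad|\lambda|^2\le2\operatorname{Re}\lambda,\qquad1/2\le\tau(\lambda)\le\kappa.\tag{12}$$
Adding one absorbing state extends $\beta\bar P$ to a stochastic matrix. So Lemma 3 applies to $\Lambda$, and in particular $q(\lambda)\le CM$.

**Theorem 2.** *Every regular game with at most $M$ states satisfies*

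*(a) $N(\mathcal G)\le(1+L/M)^{CM}$, if $M\le L$;*

*(b) $N(\mathcal G)\le\kappa e^{-cL^2/M}$, if $L\le M\le\kappa^{1/20}$.*

*Proof of (a).* Group $\Lambda$ by the dyadic interval of $\tau$. Number the nonempty groups $1,\dots,d$ in increasing order, so that $d\le M$. Let $h_j$ be the least $\tau$, and $q_j$ the largest $q$, in group $j$. We use the identity
$$|1-h\lambda|^2=1-q(\lambda)^{-2}+q(\lambda)^{-2}\big(1-h/\tau(\lambda)\big)^2.$$
For $\lambda$ in group $j$, it gives
$$\log|1-h_k\lambda|\le\begin{cases}0,&k<j,\\-3/(8q_j^2),&k=j,\\\log(h_k/h_j),&k>j.\end{cases}$$
For $j=d,d-1,\dots,1$, define
$$B_j=\sum_{k>j}\nu_k\log(h_k/h_j),\qquad\nu_j=3q_j^2(1+B_j).$$
Then (11) holds with $\Gamma=1$.

Put $W_j=\sum_{k\ge j}\nu_k$ and $g_j=\log(h_{j+1}/h_j)$. For $j<d$,
$$1+B_j=1+B_{j+1}+g_jW_{j+1}\le(1+g_j)W_{j+1},$$
and so $W_j\le4q_j^2(1+g_j)W_{j+1}$. Lemma 3 gives $\prod_jq_j\le e^{CM}$, and (12) gives $\sum_jg_j\le\log(2\kappa)$. By the arithmetic-geometric mean inequality,
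$$N(\mathcal G)\le W_1\le e^{CM}\big(1+\log(2\kappa)/M\big)^M.$$
Since $M\le L$, this proves (a). ∎

*Proof of (b).* We insert long steps at many scales, using fewer of them near weakly damped eigenvalues. Let $h_1<\dots<h_d$ be the powers of $2$ in $[\kappa^{1/2},\kappa^{3/4}]$, so that $L/4\le d\le L$. Define
$$\Phi_k=1+\max_{\lambda\in\Lambda}\,q(\lambda)\min\Big(h_k|\lambda|,\frac1{h_k|\lambda|}\Big)^{1/2}.$$
Let $q^{(n)}$ be the largest $q(\lambda)$ with $|\lambda|\in[2^n,2^{n+1})$, or $0$ if there is none. Then $\Phi_k\le1+\sum_nq^{(n)}2^{(1-|n+\log_2h_k|)/2}$. By Lemma 3 and $d\le M$, we get $\sum_k\Phi_k\le CM$.

Set
$$\theta_k=\frac1{200\Phi_k},\qquad W_0=1,\qquad W_k=(1+\theta_k)W_{k-1},\qquad\nu_k=\frac{W_k-W_{k-1}}{h_k}.$$
The Cauchy–Schwarz inequality gives $\sum_k\theta_k\ge cd^2/M$. Hence
$$e^{cL^2/M}\le W_d\le\kappa^{1/200}.\tag{13}$$
Besides these long steps, use the step $1$ with weight $1$ and the step $1/2$ with weight $\xi=\kappa^{-1/12}$. The total weight is at most $1+2\xi$.

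Fix $\lambda\in\Lambda$, and write $a=\operatorname{Re}\lambda$, $q=q(\lambda)$ and $z_k=h_k|\lambda|$. Let $\Sigma$ be the left side of (11). For $h>0$,
$$\log|1-h\lambda|\le-ha\big(1-qh|\lambda|/2\big).\tag{14}$$
By (12), the step $1$ contributes at most $0$ to $\Sigma$, and the step $1/2$ at most $-\xi a/4$.

For a long step, use (14) if $z_k\le1$, and $\log(1+z_k)\le4z_k^{1/4}$ otherwise. With the definition of $\Phi_k$, this gives
$$\nu_k\log|1-h_k\lambda|\le\begin{cases}-a(W_k-W_{k-1})+aW_{k-1}z_k^{1/2}/400,&z_k\le1,\\aW_{k-1}z_k^{-1/4}/50,&z_k>1.\end{cases}$$
Let $j$ be the number of indices with $z_k\le1$. We sum two geometric series, using $W_k\le1.005\,W_{k-1}$. The long steps together contribute at most
$$-a(W_j-1)+0.01\,aW_j+0.13\,aW_j\le a/4.$$
If $j=0$, they contribute at most $0.13\,az_1^{-1/4}$.

*Case I ($|\lambda|\ge\kappa^{-1/8}$).* Here $j=0$ and $z_1^{-1/4}\le\kappa^{-3/32}\le\xi$. Since $a\ge|\lambda|^2/2$, we get $\Sigma\le-\xi a/10\le-\kappa^{-1/3}/20$.

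*Case II ($\kappa^{-7/8}\le|\lambda|<\kappa^{-1/8}$).* Here $q|\lambda|\le CM\kappa^{-1/8}\le1$. By (14), the step $1$ contributes at most $-a/2$. Thus $\Sigma\le-a/4\le-c\kappa^{-7/8-1/20}$.

*Case III ($|\lambda|<\kappa^{-7/8}$).* Every step has $h|\lambda|\le\kappa^{-1/8}$. Applying (14) to the step $1$ and to the long steps gives $\Sigma\le-aW_d(1-CM\kappa^{-1/8})$.

By (12) and (13), all three cases give (11) with $\Gamma=\kappa^{-1}W_d(1-CM\kappa^{-1/8})$. Both $\xi$ and $M\kappa^{-1/8}$ are at most $1/M$. Lemma 4 now yields $N(\mathcal G)\le\kappa\exp(-cL^2/M+C/M)$, which proves (b) because $L$ is large. ∎

**Corollary 1.** *For all $\alpha$ and $p_0$ with $\kappa$ sufficiently large,*
$$(1+L/M)^{cM}\le N_M\le(1+L/M)^{CM}\qquad(24\le M\le L),$$
$$\kappa e^{-CL^2/M}\le N_M\le\kappa e^{-cL^2/M}\qquad(L\le M\le\kappa^{1/20}).$$

*Proof.* Combine Theorems 1 and 2. For $L\le M\le10^5L$, the second lower bound follows from $N_M\ge N_{24}\ge1$ on taking $C\ge10^5$. ∎

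**Remark 3.** The gain over $w^*$ depends on the number of states as follows.

- **Case I ($M$ fixed).** The horizon $\kappa$ can be replaced by a power of $\log\kappa$.
- **Case II ($M$ a large multiple of $\log\kappa$).** Every relaxation rule takes exponential time. Take $p_0=0$ and $\alpha=1-2^{-k}$. Theorem 1(b) gives a game with $O(k)$ states, dyadic entries of $O(k)$ bits and $R\le2^{-k/2}$. By (4), reaching error $1/4$ takes at least $2^{k/2}\log2$ iterations.
- **Case III ($M=\lceil\delta^{-1}\log^2\kappa\rceil$, with $\delta\in(0,1]$ fixed).** The best guaranteed speed-up is $1+\Theta(\delta)$. So even the leading constant in the rate of [1] cannot be improved on games of polylogarithmic size.

## V. Relation to Generalized Minimax Q-learning

The synchronous algorithm of [1] draws $Y_n(i,u,v)\sim p(\cdot|i,u,v)$ and sets
$$Q_{n+1}(i,u,v)=(1-\gamma_n)Q_n(i,u,v)+\gamma_n\Big(w_n\big(r(i,u,v)+\alpha\operatorname{val}[Q_n(Y_n(i,u,v))]\big)+(1-w_n)\operatorname{val}[Q_n(i)]\Big).$$
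We take $Q_0=0$ and write $\tilde J_n(i)=\operatorname{val}[Q_n(i)]$.

**Corollary 2.** *Let $M$ and $R$ be as in Theorem 1(b).*

*(a) On the game of that theorem, $\mathbb E\|\tilde J_n-J^*\|\ge\frac12e^{-Rn}$ for all $n$ and all deterministic real sequences $(\gamma_n)$, $(w_n)$.*

*(b) If $p_0=0$, there is a game with at most $M$ states, at most $\kappa$ actions per agent and deterministic transitions on which $\|\tilde J_n-J^*\|\ge\frac12e^{-Rn}$ for all $n$, however $\gamma_n$ and $w_n$ are chosen.*

*Proof.* (a) With one action per agent, $\mathbb E\tilde J_n$ follows (2) with parameters $\gamma_nw_n$. Apply (4) and Jensen's inequality.

(b) Keep the states and payoffs, and let $U=V=\mathbb Z_{2^d}$. From $(k,l,s)$, move to $(k,l+1,s)$ if $(u+v)\bmod2^d<2^k$, and to $(k,l,1-s)$ otherwise.

If the entries of a matrix depend only on $u+v$, uniform play is optimal for both agents, and the value is the average entry. Hence $T$ and $J^*$ are unchanged. By induction, every $Q_n(i)$ has this form. Averaging the update over $(u,v)$ gives $\tilde J_{n+1}=T_{\gamma_nw_n}\tilde J_n$, and (4) applies. ∎

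## VI. Conclusions

We have shown that the parameter $w^*$ is essentially optimal among all sequences of relaxation parameters, already on games whose number of states is polylogarithmic in the horizon. For regular games we have determined the possible gain on fewer states, up to constants in the exponent. The transition occurs at order $\log^2\kappa$ states.

The lower bounds concern synchronous updates with one real parameter per iteration. They do not cover momentum or Anderson acceleration. The upper bounds are asymptotic and use the spectrum of the optimal transition matrix, so they establish sharpness and do not by themselves give a practical algorithm. Whether Theorem 2 holds for games with several optimal strategies remains open.
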